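# Global Bandits on Sets with Gaps: How the Shape of the Parameter Set Determines the Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In a global multi-armed bandit, every arm's expected reward is a known function of one unknown scalar parameter. Each function is Hölder with exponent $\gamma_2$ and has a Hölder inverse with exponent $\gamma_1$. On an interval such functions are monotone, but on a set with gaps they need not be. We ask how the parameter set itself affects the regret when there are many arms.

We define a capacity of the gaps and give one policy whose regret is bounded in terms of this capacity on every compact set. Under a porosity condition, a lower bound matches it up to a factor $\log T$ and an additive $\sqrt T$. For $\gamma_1\gamma_2<1$, the minimax regret on the worst parameter set is of order
$$T^{\frac12+\frac{1-\gamma_1\gamma_2}{2(1+2\gamma_2)}},$$
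strictly between $\sqrt T$ and the greedy rate $T^{1-\gamma_1\gamma_2/2}$. We also find the exact exponents for self-similar and fat Cantor sets. For the latter, the exponent passes through as many as four phases as the gaps become thinner. The same policy has bounded parameter-dependent regret.

## 1 Introduction

Atan, Tekin and van der Schaar [1] introduced the global multi-armed bandit (GMAB), in which the mean of any one arm determines the means of all the others. They measured the strength of this link by the *informativeness* $\gamma=\gamma_1\gamma_2$, and bounded the regret of a greedy policy with $K$ arms by $O(K^{\gamma/2}T^{1-\gamma/2})$.

Their model leaves the parameter set $\Theta$ unspecified. The journal version [2] takes $\Theta=[0,1]$ to simplify the exposition, and the regional model [3] allows subsets of $[0,1]$. Both read the two Hölder conditions as making the rewards monotone. That inference needs $\Theta$ to be connected, which fails if the parameter ranges over a finite catalogue of patient types or market sizes. An invertible function can then jump up across one gap and back down across another. It can thus hide a narrow peak, which the learner finds only by trying that arm.

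We ask what these gaps cost. Our contributions are as follows.

- We define a capacity that measures how high a peak the gaps in an interval can support. It determines the minimax regret on all sufficiently porous sets, up to a factor $\log T$ and an additive $\sqrt T$ (Theorems 1 and 2).
- We find the minimax regret up to constants for the worst parameter set and for self-similar Cantor sets, and up to logarithms for fat Cantor sets (Theorem 3).
- We show that one policy attains all these rates without knowing $T$ or the Hölder constants. Its parameter-dependent regret and Bayesian risk bounds are free of $K$ and, for $\gamma<1$, have smaller exponents than those of [1] (Theorems 4 and 5).

The table gives the exponent of $T$ for $\gamma_1=\gamma_2=1/2$ and unrestricted $K$. The greedy bound has exponent $7/8$.

| Parameter set | Dimension | Minimax exponent |
|---|---|---|
| Worst set (a finite grid depending on $T$) | $0$ | $11/16$ |
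| Middle-thirds Cantor set | $0.63\ldots$ | $0.645\ldots$ |
| Smith–Volterra–Cantor set | $1$ | $7/12$ |
| Interval | $1$ | $1/2$ |

A smaller set can be harder because it admits more reward functions.

### 1.1 Related Work

*Globally informative bandits.* Bounded regret was proved for linear rewards in [4], for GMABs in [1, 2], and for more general finite-armed structures in [5]. By combining greedy with UCB1, [2] obtains worst-case regret $\tilde O(\sqrt T)$ with $K$ treated as a constant. The worst-case lower bounds for a single global parameter in [2, 3] are $\Omega(\sqrt T)$. We know of no earlier lower bound whose exponent reflects the informativeness or the shape of $\Theta$.

*Bandits with many arms.* In Lipschitz bandits the rate is governed by the geometry of the arm space [7, 8]. Here the arms carry no metric, and the rate is governed by the complement of the parameter set. General complexity measures such as [12] apply to our model, but leave the geometric problem to be solved.

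*Techniques.* Our policy calls MOSS [10] in epochs, and carries a randomly chosen past action from one epoch to the next, as Hadiji does [9]. Choosing arms by target reward level resembles the assortment policy of Chen, Wang and Zhou [6]. The testing argument in Lemma 5 is that of [11], and Lemma 6 uses the mass distribution principle [13]. The main new ingredients are Lemmas 3 and 4, which relate peaks to gaps.

## 2 Global Bandits on a General Parameter Set

### 2.1 Problem Formulation

Let $\Theta\subseteq[0,1]$ be nonempty and compact. Fix $\gamma_1,\gamma_2\in(0,1]$ and $D_1,D_2>0$, and write
$$a=1/\gamma_1,\qquad b=\gamma_2,\qquad \gamma=b/a.$$
There is a finite set $\mathcal K$ of $K$ arms. Plays of arm $k$ give independent, identically distributed rewards in $[0,1]$ with mean $\mu_k(\theta_*)$. The learner knows $\Theta$ and the functions $\mu_k$, but not $\theta_*\in\Theta$.

**Assumption 1.** Each $\mu_k$ is *admissible*, meaning that it is a function $f:\Theta\to[0,1]$ with
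$$|\theta-\theta'|\le D_1|f(\theta)-f(\theta')|^{\gamma_1},\qquad |f(\theta)-f(\theta')|\le D_2|\theta-\theta'|^{\gamma_2}\qquad(\theta,\theta'\in\Theta).$$

This is the assumption of [1], with the inverse taken on the range of $\mu_k$, as in [2].

Let $\mu^*=\max_k\mu_k$ and $\delta_k=\mu^*-\mu_k$. For a nonempty set $A$ of arms, let $\delta_A=\min_{k\in A}\delta_k$. A policy that plays $I_1,I_2,\dots$ has regret $\mathrm{Reg}(\theta_*,T)=E\sum_{t\le T}\delta_{I_t}(\theta_*)$. The minimax regret is
$$R^*(\Theta,K,T)=\sup_{(\mu_k)}\ \inf_{\text{policy}}\ \sup_{\theta_*,\ \text{reward laws}}\mathrm{Reg}(\theta_*,T),$$
where the first supremum is over families of at most $K$ admissible functions. Put $R^*(\Theta,T)=\sup_KR^*(\Theta,K,T)$.

Throughout, $T\ge2$. The constants $c,C>0$ may change from line to line. They depend only on $\gamma_1,\gamma_2,D_1,D_2$ and, where these appear, on the constants $c_0,s,\lambda$ introduced below.

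### 2.2 Shortlist Policy

The policy runs in epochs $j=0,1,\dots$. It starts epoch $j$ with a *pivot* arm $k_j$, where $k_0$ is arbitrary. Let $n=2^j$.

1. Play $k_j$ for $n$ rounds and let $\hat X$ be the average reward. For $\theta\in\Theta$ put $Z(\theta)=\sqrt n\,|\mu_{k_j}(\theta)-\hat X|$.
2. For nonempty $A\subseteq\mathcal K$ put
$$\mathrm{err}(A)=\max_{\theta\in\Theta}\,2^{-Z(\theta)}\Big(\delta_A(\theta)-\tfrac14\delta_{k_j}(\theta)\Big)_+ .$$
Choose a shortlist $A_j$ that minimizes the *cost* $\mathrm{err}(A)+\sqrt{|A|/n}$.
3. Run MOSS on $A_j$ for $n$ rounds. Let $k_{j+1}$ be the arm played in a uniformly random round of this run.

The shortlist is asked only to shrink the pivot's gap by a factor of four, with a slack that grows at implausible parameters. We make no claim about the computational cost of step 2.

We use one published result: on $m$ arms with rewards in $[0,1]$, MOSS with horizon $n$ has expected regret at most $49\sqrt{mn}$ [10].

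## 3 Regret Analysis

### 3.1 Preliminaries

A *gap* of $\Theta$ is a bounded component of $\mathbb R\setminus\Theta$. The $b$-dimensional Hausdorff content of $E\subseteq\mathbb R$ is
$$H(E)=\inf\Big\{\sum_i|I_i|^b:\ \text{the intervals } I_i \text{ cover } E\Big\}.$$
It is monotone and subadditive, and $H(I)=|I|^b$ for an interval $I$.

**Definition 1.** Let $J$ be a closed interval. A gap $G\subseteq J$ is *wide in $J$* if $|G|^b\ge|J|^a$. The *capacity* $\mathrm{cap}(J)$ is the content of the union of the gaps that are wide in $J$.

The left side of the inequality is the jump a reward function can make across $G$. The right side is the separation that invertibility requires between its values at the two ends of $J$. Note that $\mathrm{cap}(J)\le|J|^b$, and $\mathrm{cap}(\overline G)=|G|^b$ for every gap $G$.

**Definition 2.** Let $Q(r,\varepsilon)$ be the largest number of closed intervals with disjoint interiors, each of capacity at least $\varepsilon$, that lie in one interval of length $r$. With $r_T=T^{-\gamma_1/2}$, put
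$$\Phi(T)=\sup_{\varepsilon>0}\ \min\Big\{T\varepsilon,\ \sqrt{T\,Q(r_T,\varepsilon)}\Big\}.$$

Here $r_T$ is the accuracy to which $T$ plays of any arm locate $\theta_*$. The number $Q$ counts the peaks that can hide within that accuracy.

**Definition 3.** The set $\Theta$ is *$\gamma$-porous*, with constant $c_0$, if every open interval of length $w\le1$ contains an open interval of length $c_0w^{1/\gamma}$ that misses $\Theta$.

For $\gamma=1$ this is ordinary porosity. For $\gamma<1$ it is weaker, and it holds for many sets of positive measure.

Call an interval $I$ *$\varepsilon$-peak-free* if
$$f(y)\le\max\{f(x),f(z)\}+\varepsilon$$
for every admissible $f$ and all $x<y<z$ in $\Theta\cap I$. Single points count as intervals. Let $P(r,\varepsilon)$ be the least number of such intervals that suffices to cover $\Theta\cap W$, for every closed interval $W$ of length $r$. It is nonincreasing in $\varepsilon$.

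The first two lemmas reduce the regret of the policy to $P$. Let $g_j=E\,\delta_{k_j}(\theta_*)$.

**Lemma 1.** (i) If the cost of $A_j$ is always at most $\Psi_j$, then $g_{j+1}\le g_j/4+52\Psi_j$.

(ii) If $g_{j+1}\le g_j/4+u_j$ whenever $2^j\le T$, then $\mathrm{Reg}(\theta_*,T)\le3+6\sum_{2^j\le T}2^ju_j$.

**Lemma 2.** Let $n=2^j$ and $\varepsilon\ge n^{-1/2}$. The cost of $A_j$ is always at most
$$2\varepsilon+\frac C{\sqrt n}\Big(1+\sum_{i\ge0:\,2^i\varepsilon<1}(i+1)\,P(r_n,2^i\varepsilon)\Big)^{1/2}.$$

The next two lemmas say that peaks require capacity, and that on porous sets capacity produces peaks.

**Lemma 3.** For $r\le1$ and $\varepsilon\le1/2$, we have $P\big(r,\,C\varepsilon\log(1/\varepsilon)\big)\le4Q(r,\varepsilon)+2$.

**Lemma 4.** Let $\Theta$ be $\gamma$-porous. There is $L=L(\gamma_1,\gamma_2,c_0)\ge1$ with the following property. If $r\le1$, $\varepsilon\ge3r^a$ and $Q(r,\varepsilon)\ge4M$, then there are points $\theta_1,\dots,\theta_M\in\Theta$ and functions $f_1,\dots,f_M:\Theta\to[-L,L]$ such that
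$$L^{-1}|\theta-\theta'|^a\le|f_k(\theta)-f_k(\theta')|\le L|\theta-\theta'|^b\qquad(\theta,\theta'\in\Theta),\tag{1}$$
$$\big|f_k(\theta_i)-\tfrac\varepsilon3\mathbf 1\{i=k\}\big|\le Lr^a\qquad(1\le i,k\le M).\tag{2}$$

**Lemma 5.** Consider $M\ge2$ Bernoulli arms with means in $[1/4,3/4]$, and parameters $\theta_1,\dots,\theta_M$. Suppose that for all $i$ and all $k\ne i$,
$$|\mu_k(\theta_i)-\tfrac12|\le\eta,\qquad|\mu_i(\theta_i)-\tfrac12|\le\zeta,\qquad\mu_i(\theta_i)-\mu_k(\theta_i)\ge\delta .$$
If $T(\eta^2+\zeta^2/M)\le1/24$, then every policy has $\max_i\mathrm{Reg}(\theta_i,T)\ge T\delta/4$.

### 3.2 Parameter-Free Regret Analysis

**Theorem 1.** For every compact $\Theta$, under Assumption 1, the shortlist policy satisfies
$$\sup_{\theta_*}\mathrm{Reg}(\theta_*,T)\le C\min\Big\{\sqrt{KT},\ \big(\Phi(T)+\sqrt T\big)\log T\Big\}.$$

**Theorem 2.** (i) Let $\Theta$ be $\gamma$-porous, and let $D_1$ exceed a constant depending on $\gamma_1,\gamma_2,D_2,c_0$. Then
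$$R^*(\Theta,K,T)\ge c\min\big\{\sqrt{KT},\ \Phi(T)\big\}-C\sqrt T .$$

(ii) Let $\Theta$ be any compact set containing two points at a distance in $[\frac14T^{-1/2},T^{-1/2}]$, and let $D_1$ exceed a constant depending on $\gamma_1,D_2$. Then $R^*(\Theta,2,T)\ge c\sqrt T$.

Thus on a $\gamma$-porous set, $R^*(\Theta,K,T)+\sqrt T$ and $\min\{\sqrt{KT},\Phi(T)\}+\sqrt T$ agree up to a factor $O(\log T)$. In particular, until $K$ reaches about $\Phi(T)^2/T$, the global parameter does not improve on the worst-case rate for independent arms. An interval has no gaps, so there $\Phi=0$ and the minimax regret is $\sqrt T$ up to a logarithm.

We now evaluate the rate for two classical families.

- For $0<s<1$, let $\mathcal C_s$ be the Cantor set obtained from $[0,1]$ by repeatedly keeping the two end pieces of relative length $2^{-1/s}$. It has dimension $s$.
- For $\lambda>1$, let $\mathcal F_\lambda$ be the following fat Cantor set. Start from the single *cell* $[0,1]$ of generation $0$. From each cell of generation $m$ remove a central gap of length $c_\lambda2^{-\lambda m}$, where $c_\lambda=(1-2^{1-\lambda})/2$.

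Every $\mathcal F_\lambda$ has measure $1/2$, and its cells of generation $m$ have length in $(2^{-m-1},2^{-m}]$. The Smith–Volterra–Cantor set is $\mathcal F_2$.

With $\omega=\lambda\gamma_2$, define the *effective exponent*
$$\xi(\lambda)=\begin{cases}\max\Big\{\gamma_2,\ 1-\dfrac{1-\omega}{\gamma_1\omega}\Big\},&\omega<1,\\[2mm] \omega,&\omega\ge1.\end{cases}$$

**Lemma 6.** Let $\Theta=\mathcal F_\lambda$ and $\xi=\xi(\lambda)$. Every closed subinterval of a cell of generation $m$ has capacity at most $C(m+1)2^{-m\xi}$.

If $\lambda\gamma<1$, then $\xi<a$ and $\Theta$ is $\gamma$-porous. Moreover, for large $m$, every cell of generation $m$ contains a closed interval of capacity at least $c\,2^{-m\xi}$.

Finally, put
$$\beta(s,\xi)=\frac12+\frac{s\,(1-\gamma_1\xi)_+}{2(s+2\xi)}.$$

**Theorem 3.** Let $\gamma<1$, let $D_1$ be large enough for Theorem 2, and let $T$ be large. Then:

(i) $cT^{\beta(1,\gamma_2)}\le\sup_\Theta R^*(\Theta,T)\le CT^{\beta(1,\gamma_2)}$;

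(ii) $cT^{\beta(s,\gamma_2)}\le R^*(\mathcal C_s,T)\le CT^{\beta(s,\gamma_2)}$;

(iii) $cT^{\beta(1,\xi(\lambda))}\le R^*(\mathcal F_\lambda,T)\le CT^{\beta(1,\xi(\lambda))}\log^2T$.

The shortlist policy attains all three upper bounds.

The greedy exponent exceeds $1/2$ by $(1-\gamma)/2$. Part (i) divides this excess by $1+2\gamma_2$ and shows that no further improvement is possible.

The sets $\mathcal F_\lambda$ are all homeomorphic and have the same measure and dimension. Yet part (iii) exhibits four phases, some of which are empty when $\gamma_1$ or $\gamma_2$ equals $1$.

| Range of $\omega=\lambda\gamma_2$ | Behaviour |
|---|---|
| $\omega\le1/(1+\gamma_1-\gamma)$ | The exponent is that of the worst set. |
| $1/(1+\gamma_1-\gamma)<\omega<1$ | The highest peaks are built from many small gaps. |
| $1\le\omega<1/\gamma_1$ | The largest gaps of a cell determine its peaks. |
| $\omega\ge1/\gamma_1$ | The exponent is $1/2$, as on an interval. |

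### 3.3 Parameter-Dependent Regret Analysis

Let $\Delta_*$ be the largest $\Delta\le1$ such that a single arm is optimal at every $\theta\in\Theta$ with $|\theta-\theta_*|<\Delta$. If the optimal arm at $\theta_*$ is unique, then $\Delta_*$ is positive and is at least the suboptimality distance of [1].

**Theorem 4.** Suppose $\Delta_*>0$. Put $\rho=\min\{1,(\Delta_*/D_1)^a\}$ and $n_*=\lceil C\rho^{-2}\log^2(2/\rho)\rceil$, with $C$ large enough. For every $T$, the shortlist policy satisfies
$$\mathrm{Reg}(\theta_*,T)\le C\big(\Phi(n_*)+\sqrt{n_*}\big)\log n_* .$$

Since $Q(r,\varepsilon)\le r\varepsilon^{-1/b}$, every set has $\Phi(T)\le T^{\beta}$ with $\beta=\beta(1,\gamma_2)$. The regret is therefore $\tilde O(\Delta_*^{-2\beta/\gamma_1})$, uniformly in $K$ and $T$. The corresponding bound in [1] has $1-\gamma/2$ in place of $\beta$ and grows with $K$.

## 4 Bayesian Risk Analysis

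Let $\theta_*$ be random, and put $\mathrm{Risk}(T)=E\,\mathrm{Reg}(\theta_*,T)$. The next assumption is a form of the bounded-density condition of [1].

**Assumption 2.** $\Pr(\Delta_*\le x)\le Bx$ for all $x>0$.

**Theorem 5.** Under Assumptions 1 and 2, if $\Phi(T)=\tilde O(T^\beta)$ with $\beta\ge1/2$, then the shortlist policy has $\mathrm{Risk}(T)=\tilde O(T^{\beta-\gamma_1/2})$, uniformly in $K$.

For $\gamma<1$ and any $\Theta$, the resulting exponent is at most $\frac{1-\gamma_1}2+\frac{1-\gamma}{2(1+2\gamma_2)}$. This is strictly smaller than the exponent $1-\gamma$ obtained in [1].

## 5 Conclusion

With many arms, the worst-case price of weak informativeness depends on the gaps of the parameter set, and on porous sets the capacity of Definition 1 measures that price. Three points remain open. We do not characterize every non-porous set. Our lower bounds require $D_1$ to be large enough. We also do not claim that Theorems 4 and 5 are tight.

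## 6 Proofs

The lemmas are proved in the Appendix.

### 6.1 Proof of Theorem 1

The shortlist $A=\mathcal K$ has cost $\sqrt{K/n}$. Lemma 1 then gives the bound $C\sqrt{KT}$.

For the other bound, write $V=\Phi(T)+\sqrt T$ and $\varepsilon_0=2V/T$. If $\varepsilon_0>1/2$, the claim follows from $\mathrm{Reg}\le T$. Otherwise, since $T\varepsilon_0>\Phi(T)$, the definition of $\Phi$ forces $TQ(r_T,\varepsilon_0)\le\Phi(T)^2$. As $\varepsilon_0\ge T^{-1/2}$, Lemma 3 gives
$$P(r_T,\varepsilon_1)\le4V^2/T,\qquad\varepsilon_1=C\varepsilon_0\log T .$$

Let $n=2^j\le T$. An interval of length $r_n$ is covered by at most $2\sqrt{T/n}$ intervals of length $r_T$. Hence $P(r_n,\varepsilon)\le8\sqrt{T/n}\,V^2/T$ for all $\varepsilon\ge\varepsilon_1$.

Apply Lemma 2 with $\varepsilon=\max\{\varepsilon_1,n^{-1/2}\}$. The sum there has $O(\log T)$ terms, so the cost of $A_j$ is at most a number $\Psi_j$ with
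$$n\Psi_j\le C\Big(n\varepsilon_1+\sqrt n+(n/T)^{1/4}\,V\log T\Big).$$
Summing these geometric series gives
$$\sum_{2^j\le T}2^j\Psi_j\le CV\log T .\tag{3}$$
Lemma 1 completes the proof. ∎

### 6.2 Proof of Theorem 2

(i) Let $r=r_T$, so that $r^a=T^{-1/2}$. Fix $\varepsilon>0$ and put
$$N=\min\{K,Q(r,\varepsilon)\},\qquad\varepsilon'=\min\{\varepsilon,\sqrt{N/T}\}.$$
The supremum of $T\varepsilon'$ over $\varepsilon$ is $\min\{\sqrt{KT},\Phi(T)\}$. It therefore suffices to prove $R^*\ge cT\varepsilon'$ whenever $\varepsilon'\ge12LT^{-1/2}$.

In that case $N\ge144$, so $M=\lfloor N/4\rfloor\ge N/8\ge2$. Also $Q(r,\varepsilon')\ge4M$. Apply Lemma 4 with $\varepsilon'$, and take Bernoulli arms with means
$$\mu_k=\tfrac12+c_1f_k,\qquad c_1=\min\{1/10,D_2\}/L .$$
These means lie in $[0.4,0.6]$. By (1) they are admissible once $D_1\ge(L/c_1)^{\gamma_1}$.

Since $Lr^a\le\varepsilon'/12$, inequality (2) gives the hypotheses of Lemma 5 with
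$$\eta=T^{-1/2}/10,\qquad\zeta=\varepsilon'/20,\qquad\delta=c_1\varepsilon'/6 .$$
Moreover $T(\eta^2+\zeta^2/M)\le\frac1{100}+\frac N{400M}\le\frac3{100}<\frac1{24}$. Hence $R^*\ge c_1T\varepsilon'/24$.

(ii) Let the two points be at distance $d$, with midpoint $\theta_0$. Take the two means $\frac12\pm c_2(\theta-\theta_0)$, where $c_2=\min\{1/4,D_2\}$. They are admissible if $D_1\ge c_2^{-\gamma_1}$. Lemma 5 applies with $M=2$, $\eta=\zeta=T^{-1/2}/8$ and $\delta=c_2d$. ∎

### 6.3 Proof of Theorem 3

For $0<s\le1$ and $\xi>0$, put $\kappa=2\beta(s,\xi)-1$ and $\varepsilon_n=n^{(\kappa-1)/2}$. Direct substitution gives
$$\big(r_n\varepsilon_n^{-1/\xi}\big)^s\le n^\kappa,\quad\text{with equality when }\gamma_1\xi<1 .\tag{4}$$

*Upper bounds in (i) and (ii).* Take $\xi=b$, so that $\kappa>0$. Every interval of length at most $(\varepsilon/D_2)^{1/b}$ is $\varepsilon$-peak-free. Covering by such intervals gives
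$$P(r,\varepsilon)\le C\big(1+(r\varepsilon^{-1/b})^s\big).$$
This holds with $s=1$ for every $\Theta$, and with the dimension $s$ for $\mathcal C_s$. By (4), the sum in Lemma 2 at $\varepsilon=\varepsilon_n$ is at most
$$C\log^2(2n)+Cn^\kappa\sum_{i\ge0}(i+1)2^{-is/b}\le Cn^\kappa .$$
So the cost of $A_j$ is at most $C\varepsilon_n$, and Lemma 1 gives regret $CT^{(1+\kappa)/2}$.

*Lower bound in (i).* Take $s=1$, $\xi=b$, $r=r_T$ and $g=\varepsilon_T^{1/b}$. Let $\Theta=g\mathbb Z\cap[0,r]$. By (4), it has $\lfloor T^\kappa\rfloor$ gaps, whose closures have capacity $\varepsilon_T$. Hence $\Phi(T)\ge cT^{(1+\kappa)/2}$.

We check porosity. An interval of length $w\ge2r$ has a subinterval of length $w/4$ missing $\Theta$. An interval of length $w<2r$ has one of length $\min\{w/2,g\}$, and
$$g\ge T^{-1/(2b)}=r^{1/\gamma}\ge(w/2)^{1/\gamma}.$$
So $\Theta$ is $\gamma$-porous with $c_0=4^{-1/\gamma}$, independently of $T$. Theorem 2(i) applies, and its $\sqrt T$ term is negligible because $\kappa>0$.

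*Lower bound in (ii).* The set $\mathcal C_s$ is porous in the ordinary sense, hence $\gamma$-porous. One of its construction intervals has length between $cr_T$ and $r_T$. For large $T$, this interval contains at least $c(r_T\varepsilon_T^{-1/b})^s=cT^\kappa$ gaps of length at least $\varepsilon_T^{1/b}$. Again $\Phi(T)\ge cT^{(1+\kappa)/2}$, and Theorem 2(i) applies.

*Part (iii).* Take $s=1$ and $\xi=\xi(\lambda)$. Let $m$ be the least integer with $2^{-m}\le\varepsilon_T^{1/\xi}$, so that $m=O(\log T)$.

By Lemma 6, an interval of capacity at least $C\varepsilon_T\log T$ cannot lie inside a cell of generation $m$. It meets $\Theta$, so it contains an endpoint of such a cell. An interval of length $r_T$ contains $O(1+r_T2^m)=O(T^\kappa)$ of these endpoints. Each endpoint belongs to at most two intervals of a family with disjoint interiors. Thus
$$Q(r_T,C\varepsilon_T\log T)\le CT^\kappa,\qquad\text{and so}\qquad\Phi(T)\le CT^{(1+\kappa)/2}\log T .$$
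Theorem 1 gives the upper bound.

If $\lambda\gamma<1$, then $\kappa>0$. A cell of length between $r_T/4$ and $r_T$ contains at least $cT^\kappa$ cells of generation $m$. Lemma 6 gives $Q(r_T,c\varepsilon_T)\ge cT^\kappa$, and Theorem 2(i) gives the lower bound.

If $\lambda\gamma\ge1$, then $\xi=\omega\ge a$ and $\kappa=0$. Apply Theorem 2(ii) to the endpoints of a cell of suitable generation. ∎

### 6.4 Proof of Theorem 4

Choose $n_*\ge2$ so that for every $n\ge n_*$,
$$2^{-\rho\sqrt n/2}\le n^{-2},\qquad2e^{-n\rho^2/8}\le n^{-2}.$$
Consider an epoch with $n=2^j>n_*$. Let $k^*$ be an arm that is optimal at all $\theta$ with $|\theta-\theta_*|<\Delta_*$. By Hoeffding's inequality, $Z(\theta_*)\le\rho\sqrt n/4$ except with probability $n^{-2}$. Assume this event.

If $|\theta-\theta_*|\ge\Delta_*$, then $|\mu_{k_j}(\theta)-\mu_{k_j}(\theta_*)|\ge\rho$, so $Z(\theta)\ge3\rho\sqrt n/4$. At all other $\theta$ we have $\delta_{k^*}(\theta)=0$. Therefore
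$$\mathrm{err}(\{k^*\})\le2^{-3\rho\sqrt n/4}\le n^{-2}.$$
The cost of $\{k^*\}$ is thus less than $\sqrt{2/n}$. It follows that $A_j$ is a singleton, namely $\{k_{j+1}\}$, and that $\mathrm{err}(A_j)\le\mathrm{err}(\{k^*\})$. Hence
$$\delta_{k_{j+1}}(\theta_*)\le\tfrac14\delta_{k_j}(\theta_*)+2^{Z(\theta_*)}\mathrm{err}(A_j)\le\tfrac14\delta_{k_j}(\theta_*)+n^{-2}.$$

Adding the exceptional probability gives $g_{j+1}\le g_j/4+2\cdot4^{-j}$. These epochs contribute $O(1)$ to the sum in Lemma 1(ii). For the epochs with $2^j\le n_*$, use (3) with $T=n_*$. In the case $\varepsilon_0>1/2$ excluded there, use $u_j=1$ instead. ∎

### 6.5 Proof of Theorem 5

The event $\Delta_*\le r_T$ has probability at most $Br_T$. On it the regret is $\tilde O(T^\beta)$ by Theorem 1.

For $i\ge0$, the event $2^ir_T<\Delta_*\le2^{i+1}r_T$ has probability at most $B2^{i+1}r_T$. On it, Theorem 4 gives regret
$$\tilde O\big((2^ir_T)^{-2\beta/\gamma_1}\big)=\tilde O(2^{-i}T^\beta),$$
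because $2\beta/\gamma_1\ge1$. There are $O(\log T)$ such events, and each contributes $\tilde O(r_TT^\beta)$. ∎

## 7 Appendix

### Proof of Lemma 1

(i) Hoeffding's lemma gives $E\,2^{Z(\theta_*)}\le2e^{(\ln2)^2/8}<3$. By the guarantee for MOSS and the definition of $\mathrm{err}$,
$$g_{j+1}\le E\Big[\delta_{A_j}(\theta_*)+49\sqrt{|A_j|/n}\Big]\le\frac{g_j}4+E\big[2^{Z(\theta_*)}\mathrm{err}(A_j)\big]+49\Psi_j\le\frac{g_j}4+52\Psi_j .$$

(ii) Epoch $j$ has expected regret $2^j(g_j+g_{j+1})$, and it starts by time $T$ only if $2^j\le T$. Let $S=\sum_{2^j\le2T}2^jg_j$. The regret is at most $3S/2$, and the recursion gives
$$S\le1+S/2+2\sum_{2^j\le T}2^ju_j .$$
Solving for $S$ proves the claim. ∎

### Proof of Lemma 2

*Two arms per interval and level.* Let $I$ be $h$-peak-free and let $v\in\mathbb R$. For each arm $k$, let $L_k$ be the largest initial segment of $\Theta\cap I$ on which $\mu_k\ge v-h$. Let $R_k$ be the largest such final segment. The sets $L_k$ are nested, and so are the sets $R_k$. Select one arm with the largest $L_k$ and one with the largest $R_k$.

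Suppose $\theta\in\Theta\cap I$ has $\mu^*(\theta)\ge v$, and let $k$ be optimal at $\theta$. Then $\theta\in L_k\cup R_k$, since otherwise $\mu_k$ would fall below $v-h$ on both sides of $\theta$ within $I$. So one of the two selected arms has mean at least $v-h$ at $\theta$.

*The shortlist.* Put $\tau(\theta)=2\varepsilon2^{Z(\theta)}+\delta_{k_j}(\theta)/4$. We construct $A$ with $\delta_A\le\tau$ on $\Theta$, which means $\mathrm{err}(A)\le2\varepsilon$. Start with one arbitrary arm.

For $i\ge0$, let $h=2^i\varepsilon$ and $S_i=\{\theta:2h\le\tau(\theta)<4h\}$. These sets cover $\Theta$. If $h\ge1$, nothing is required on $S_i$. Otherwise, on $S_i$ we have $Z<i+1$ and $\delta_{k_j}<16h$. Consequently
$$|\mu_{k_j}-\hat X|<(i+1)/\sqrt n\le h,\qquad\hat X-h<\mu^*<\hat X+17h .$$
By Assumption 1, $S_i$ has diameter at most $2D_1(i+1)r_n$. It is therefore covered by $\lceil2D_1(i+1)\rceil P(r_n,h)$ intervals that are $h$-peak-free.

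For each of these intervals and each of the 18 levels $v=\hat X+lh$ with $l=-1,\dots,16$, add the two selected arms to $A$. Every $\theta\in S_i$ has a level with $v\le\mu^*(\theta)<v+h$, so $\delta_A(\theta)\le2h\le\tau(\theta)$. Counting the arms gives the stated cost. ∎

### Proof of Lemma 3

*Step 1: peaks require capacity.* Let $f$ be admissible and let $x<y<z$ lie in $\Theta$. Suppose every closed subinterval of $[x,z]$ has capacity less than $\varepsilon$. We show that
$$f(y)-\max\{f(x),f(z)\}\le C\varepsilon\log(1/\varepsilon).\tag{5}$$

Extend $f$ linearly across the gaps to a function $F$ on $[x,z]$. Then $F$ is $b$-Hölder with constant $3D_2$. Hence $F(E)$ has Lebesgue outer measure at most $3D_2H(E)$ for every $E\subseteq[x,z]$.

Fix a level $u$ with $\max\{f(x),f(z)\}<u<f(y)$. Choose $t_1\in(x,y)$ and $t_2\in(y,z)$ with $F(t_1)=F(t_2)=u$. Let $p$ be the last point of $\Theta$ not exceeding $t_1$, and let $q$ be the first point of $\Theta$ not less than $t_2$. Let $g$ be the largest length of a gap containing $t_1$ or $t_2$, with $g=0$ if there is none.

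Both $f(p)$ and $f(q)$ are within $D_2g^b$ of $u$. The inverse Hölder condition gives
$$0<(q-p)^a\le2D_1^aD_2\,g^b .$$
So $u\in F(G)$ for some gap $G\subseteq[p,q]$ with $|G|^b\ge c(q-p)^a$.

For $m\ge0$, put $I_m=[y-2^{-m},y+2^{-m}]\cap[x,z]$. Let $E_m$ be the union of the gaps $G\subseteq I_m$ with $|G|^b\ge c_32^{-ma}$. Choosing $m$ with $2^{-m-1}<q-p\le2^{-m}$ shows that, for a suitable constant $c_3$, every level $u$ lies in some $F(E_m)$.

Cut $I_m$ into $N_0$ equal closed pieces, where the constant $N_0$ satisfies $(2/N_0)^a\le c_3$. A gap of $E_m$ that lies in one piece is wide in that piece. Any other gap of $E_m$ contains a cut point, and its content equals the capacity of its closure. Therefore $H(E_m)\le2N_0\varepsilon$.

For $m\ge m_0:=\lceil b^{-1}\log_2(1/\varepsilon)\rceil$, all the sets $E_m$ lie in $I_{m_0}$, whose content is at most $2\varepsilon$. The set of levels thus has measure at most $3D_2(2N_0m_0+2)\varepsilon$. This proves (5).

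*Step 2: covering.* Let $W$ be a closed interval of length $r$. Call a closed subinterval of $W$ *heavy* if its capacity is at least $\varepsilon$. A heavy interval has length at least $\varepsilon^{1/b}$.

Let $t_0=\min W$. As long as some heavy interval lies strictly to the right of $t_i$, let $t_{i+1}$ be the infimum of the right endpoints of such intervals. Since $t_{i+1}\ge t_i+\varepsilon^{1/b}$, the process stops at some $t_N$.

For each $i<N$ there is a heavy interval inside $(t_i,t_{i+1}+\varepsilon^{1/b})$. Those with even $i$ are disjoint, so $N\le2Q(r,\varepsilon)$.

The $N+1$ points $t_i$ and the at most $N+1$ components of their complement in $W$ cover $W$. None of these pieces contains a heavy interval. By Step 1, each is $C\varepsilon\log(1/\varepsilon)$-peak-free. ∎

### Proof of Lemma 4

*Step 1: bumps.* We find $M$ closed intervals with disjoint interiors, all inside one interval of length $r$. Each such interval $J$ will carry a function $\psi_0:\Theta\to[0,\varepsilon/3]$ with three properties:

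(a) $\psi_0$ vanishes outside the interior of $J$ and attains the value $\varepsilon/3$;

(b) $|\psi_0(\theta)-\psi_0(\theta')|\le|\theta-\theta'|^b$;

(c) $\psi_0(\theta)=\psi_0(\theta')$ unless a gap that is wide in $J$ lies between $\theta$ and $\theta'$.

Start from $4M$ intervals of capacity at least $\varepsilon$, as in Definition 2. Call a gap *large* if $|G|^b\ge\varepsilon/3$.

Suppose first that at least $2M$ of the intervals contain a large gap. Choose $2M$ such gaps and pair them consecutively. For each pair, let $J$ be its closed convex hull. Let $\psi_0$ equal $\varepsilon/3$ between the two gaps and $0$ elsewhere. Both gaps are wide in $J$ because $\varepsilon/3\ge r^a$, so (a)–(c) hold.

Otherwise, at least $M$ of the intervals contain no large gap. For such an interval $J$, let $\Lambda(\theta)$ be the content of the union of the wide gaps of $J$ that lie to the left of $\theta$. Put
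$$\psi_0=\min\{\Lambda,\ \mathrm{cap}(J)-\Lambda,\ \varepsilon/3\}.$$
Subadditivity of $H$ gives (b) and (c). On $\Theta$, the function $\Lambda$ rises from $0$ to $\mathrm{cap}(J)\ge\varepsilon$ in finitely many steps, each smaller than $\varepsilon/3$. It therefore takes a value in $[\varepsilon/3,2\varepsilon/3]$, which gives (a).

In both cases, let $\theta_k$ be a point where the $k$th bump equals $\varepsilon/3$. We now turn each bump into an invertible function. Fix one interval $J$ and write $\ell=|J|$ and $\sigma=\ell^a$.

*Step 2: rounding.* Put $\psi=\sigma\lfloor\psi_0/\sigma\rfloor$. If $\psi(\theta)\ne\psi(\theta')$, then (c) gives $|\theta-\theta'|^b\ge\sigma$. Together with (b), this yields
$$|\psi(\theta)-\psi(\theta')|\le2|\theta-\theta'|^b\qquad(\theta,\theta'\in\Theta).\tag{6}$$

*Step 3: folding the rest of $\Theta$ below the bump.* Let $d(\theta)$ be the distance from $\theta$ to $J$, and put $w_m=2^m\ell$. Consider each $m\ge0$ with $w_m\le1$, and each side of $J$. By porosity, the region $w_m<d<w_{m+1}$ on that side contains an open interval of length $c_0w_m^{1/\gamma}$ missing $\Theta$. Call it *hole $m$*.

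The *core* is the part of $\Theta$ between the two holes numbered $0$. For $m\ge1$, *block $m$* on a given side is the part of $\Theta$ between holes $m-1$ and $m$. The last block consists of everything beyond the last hole. On the core, $d<2\ell$. On block $m$, we have $w_{m-1}<d<2w_m$ and $w_m\le2$.

Define $f=\psi+\chi$, where
$$\chi(\theta)=\begin{cases}\dfrac{\sigma\,(\theta-\min J+2\ell)}{10\ell}&\text{on the core},\\[3mm]-w_m^a\Big(1+\dfrac\iota2+\dfrac{d(\theta)}{8w_m}\Big)&\text{on block }m.\end{cases}$$
Here $\iota=0$ on the left side and $\iota=1$ on the right. On the core, $0\le\chi\le\sigma/2$. On block $m$, the ratio $-\chi/w_m^a$ lies in $[1,\frac54]$ on the left and in $[\frac32,\frac74]$ on the right. In particular, $|f|$ is bounded by a constant.

*Step 4: verification of (1).* Write $\Delta=|\theta-\theta'|$. By (6), the upper bound need only be checked for $\chi$. There are three cases.

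- *Both points lie in the same block $m$.* Then $\psi$ vanishes at both, and $|f(\theta)-f(\theta')|=w_m^{a-1}\Delta/8$. Since $\Delta\le2w_m\le4$ and $\Delta\le1$, both bounds follow.

- *Both points lie in the core.* Then $\Delta\le5\ell$ and $|\chi(\theta)-\chi(\theta')|=\ell^{a-1}\Delta/10$. This gives the upper bound, and also the lower bound when $\psi(\theta)=\psi(\theta')$. If the values of $\psi$ differ, then $|f(\theta)-f(\theta')|\ge\sigma/2\ge(\Delta/5)^a/2$.

- *The point $\theta$ lies in block $m$, and $\theta'$ lies in the core or in a different block of index at most $m$.* Then hole $m-1$ on the side of $\theta$ separates the two points, so
$$c_0w_{m-1}^{1/\gamma}\le\Delta\le5w_m .$$
The ranges listed in Step 3, together with $\psi\ge0$ and $w_{m-1}^a\le w_m^a/2$, give
$$|f(\theta)-f(\theta')|\ge w_m^a/8\ge(\Delta/5)^a/8 .$$
They also give $|\chi(\theta)-\chi(\theta')|\le2w_m^a\le2^{a+1}c_0^{-b}\Delta^b$.

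*Step 5: verification of (2).* Let $f=f_k$. At $\theta_k$, the value of $f$ is within $\sigma\le r^a$ of $\varepsilon/3$. At $\theta_i$ with $i\ne k$, we have $\psi=0$ and $d\le r$. If $\theta_i$ is in the core, then $|f(\theta_i)|\le\sigma/2$. If it is in block $m$, then $w_m<2r$, so $|f(\theta_i)|\le2(2r)^a$. ∎

### Proof of Lemma 5

Let $P_i$ be the law of the first $T$ rounds under $\theta_i$. Let $P_0$ be the law when every arm is Bernoulli$(1/2)$, and let $N_i$ count the plays of arm $i$.

For $|u|\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12),\mathrm{Ber}(\frac12+u))\le3u^2$. The chain rule gives
$$\mathrm{KL}(P_0,P_i)\le3(T\eta^2+\zeta^2E_0N_i).$$
The average of these divergences over $i$ is at most $1/8$. By Pinsker's and Jensen's inequalities,
$$\frac1M\sum_iE_iN_i\le\frac TM+\frac T4\le\frac{3T}4 .$$
Finally, $\mathrm{Reg}(\theta_i,T)\ge\delta(T-E_iN_i)$. ∎

### Proof of Lemma 6

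Say that a gap has *scale* $t=2^{-m'}$ if it is the central gap of a cell of generation $m'$. Then $|G|^b=c_\lambda^b\,t^\omega$. Distinct cells of that generation are disjoint and have length greater than $t/2$.

For $\omega<1$, we have $\xi=\max\{b,\ 1+a-a/\omega\}$. This is at most $\omega$, because $b<\omega$ and
$$\omega-(1+a-a/\omega)=(1-\omega)(a/\omega-1)\ge0 .$$
So $\xi\le\omega$ in all cases, and $\lambda\gamma<1$ implies $\xi<a$. Put $\ell=2^{-m}$.

*Upper bound.* Let $J$ have length $w$ and lie in a cell of generation $m$. It contains at most $2w/t+1$ gaps of scale $t\le\ell$, and these can be wide in $J$ only if $t\ge w^{a/\omega}$. Summing over dyadic $t$,
$$\mathrm{cap}(J)\le\min\Big\{w^b,\ \sum_{w^{a/\omega}\le t\le\ell}\big(2wt^{\omega-1}+t^\omega\big)\Big\}.$$
The sum is at most $C\ell^\omega$ if $\omega>1$, and at most $C(m+1)\ell$ if $\omega=1$. If $\omega<1$, it is at most $C(w^{1+a-a/\omega}+\ell^\omega)$. In this last case, use the first entry of the minimum when $\xi=b$, and the second entry otherwise. Each case gives $\mathrm{cap}(J)\le C(m+1)\ell^\xi$.

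*Porosity.* Let $\lambda\gamma<1$, and let $I$ be an open interval of length $w\le1$. Choose $m'$ with $w/8<2^{-m'}\le w/4$. If $I$ contains a cell of generation $m'$, it contains a gap of length at least $c_\lambda(w/8)^\lambda\ge cw^{1/\gamma}$. Otherwise it meets such cells only at its two ends, and a subinterval of length $w/2$ misses $\Theta$.

*Lower bound.* If $\omega\ge1$, take the closure of the cell's central gap.

If $\omega<1$, let $t$ be the smallest dyadic number with $c_\lambda^b\,t^\omega\ge\ell^a$. Then $t$ is within a constant factor of $\ell^{a/\omega}$, and $t\le\ell$ for large $m$. The cell contains $N=\ell/t$ gaps of scale $t$, all wide in it. Spread a mass $h=\min\{t^\omega,\ell^b/N\}$ uniformly over each of these gaps.

An interval $I$ that meets at most two of them has mass at most $2h(|I|/|G|)^b\le C|I|^b$, where $|G|$ is their common length. If $I$ meets $d\ge3$ of them, then it contains $d-2$ of the corresponding cells, so $|I|\ge dt/6$. Its mass is then at most
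$$dh\le(d/N)\,\ell^b\le(dt)^b\le(6|I|)^b .$$
Every cover of these gaps by intervals therefore satisfies $\sum_i|I_i|^b\ge cNh$. Hence the capacity of the cell is at least
$$cNh=c\min\{\ell t^{\omega-1},\ell^b\}\ge c\,\ell^\xi .$$
∎
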